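# Consistency of the Weighted Ramp Loss Estimator for Treatment Selection via a Finite List of Marker Combinations

Claude

*Autonomous unpublished manuscript*

## Summary

A treatment-selection rule can be estimated by minimizing a penalized weighted ramp loss over a reproducing kernel Hilbert space. The main theorem of Huang and Fong (2014) states that this estimator attains the best available ramp risk asymptotically whenever its tuning parameter satisfies $\lambda_n\to0$ and $n\lambda_n\to\infty$. We give a short proof of this theorem. Using the signs of $d$ Gaussian projections, we replace every candidate marker combination by one of at most $6^d$ functions drawn independently of the data. The replacement is accurate when $d\gg1/\lambda_n$, and a union bound controls the list when $d\ll n$. The only concentration result used is Hoeffding's inequality for a single average. The same argument covers an unpenalized intercept and an unbounded kernel, with no moment condition on the markers.

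**Keywords:** Consistency; Kernel Method; Ramp Loss; Random Projection; Treatment Selection

## 1. Introduction

Choosing a treatment from biomarker values can be viewed as a weighted classification problem. Zhao et al. (2012) approached it with the hinge loss. Huang and Fong (2014) used the bounded, non-convex ramp loss and established Fisher consistency and asymptotic consistency. Zhou et al. (2017) obtained related results for a smoothed ramp loss. The difficulty in proving asymptotic consistency is that the basic bound on the norm of the estimator has order $\lambda_n^{-1/2}$, which may grow almost as fast as $\sqrt n$.

The standard tools for a class of this size are symmetrization and the contraction inequality for Rademacher averages (Ledoux and Talagrand, 1991; Bartlett and Mendelson, 2002). McAllester and Keshet (2011) used PAC-Bayesian bounds for a structured ramp loss. A third approach, the closest to ours, is to compress the predictor. For example, Arriaga and Vempala (2006) studied random projections of large-margin classifiers, and Daniely and Granot (2019) derived generalization bounds from unbiased random encodings. Grønlund et al. (2020, 2021) combined a projection with randomized rounding to obtain a finite class independent of the data.

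In this paper, we follow the compression approach, keeping only the sign of each projection and controlling the error only in mean. The sign encoding is not ours. It is the inner-product estimator of Zandieh et al. (2024), and it rests on a Gaussian identity familiar from one-bit compressed sensing (Plan and Vershynin, 2013). Our contribution is to use it to reduce the consistency theorem, under its original conditions, to a variance calculation and a union bound.

In Section 2, we construct the list, state the results, and compare the argument with other proofs. Section 3 is a discussion. All proofs are in the Appendix, where parts B and C form the complete proof of the main theorem.

## 2. Method

Let $(\mathbf X_i,W_i)$, $i=1,\dots,n$, be i.i.d. copies of $(\mathbf X,W)$. Here $\mathbf X\in\mathcal X\subseteq\mathbb R^p$ is a vector of markers, and $W$ is a weight with $|W|\le M$ for some $M>0$. The outcome and the treatment assignment enter only through $W$. A measurable function $f$ recommends treatment when $f(\mathbf X)>0$. We write $w^+=\max(w,0)$ and $w^-=\max(-w,0)$, and set $\operatorname{sgn}(0)=1$.

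### 2.1 The Penalized Estimator

The ramp loss $h(u)=\min\{1,(1/2-u)^+\}$ is 1-Lipschitz. It equals 1 for $u\le-1/2$ and 0 for $u\ge1/2$. Since $h(u)+h(-u)=1$,
$$
L(w,u):=|w|\,h\{\operatorname{sgn}(w)u\}=w^-+w\,h(u). \tag{1}
$$
The population and empirical ramp risks are
$$
\theta_h(f)=E\,L\{W,f(\mathbf X)\},\qquad 
\hat\theta_h(f)=\frac1n\sum_{i=1}^nL\{W_i,f(\mathbf X_i)\}.
$$

Let $K$ be a continuous, symmetric, positive semidefinite kernel on $\mathcal X$, with reproducing kernel Hilbert space $\mathcal H_K$, and put $\kappa(\mathbf x)=K(\mathbf x,\mathbf x)^{1/2}$. Let $\mathcal F$ consist of the functions $f=b+\gamma$ with $\gamma\in\mathcal H_K$, where either $b=0$ throughout or $b$ ranges over $\mathbb R$. We treat the two cases together. The estimator $\hat f_n=\hat b_n+\hat\gamma_n$ is a measurable minimizer over $(b,\gamma)$ of
$$
\hat\theta_h(b+\gamma)+\tfrac12\lambda_n\|\gamma\|^2. \tag{2}
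$$

### 2.2 A Finite List of Marker Combinations

Fix $R>0$ and an integer $d\ge1$. As $K$ is continuous, $\mathcal H_K$ is separable and has a finite or countable orthonormal basis $e_1,e_2,\dots$ of continuous functions. The feature vector $\boldsymbol\phi(\mathbf x)=(0,e_1(\mathbf x),e_2(\mathbf x),\dots)$ has length $\kappa(\mathbf x)$. Every $\gamma$ with $\|\gamma\|\le R$ can be written as
$$
\gamma(\mathbf x)=\boldsymbol\beta^T\boldsymbol\phi(\mathbf x),\qquad\|\boldsymbol\beta\|=R,
$$
by placing $(R^2-\|\gamma\|^2)^{1/2}$ in the unused first coordinate. The construction has three steps.

**Step 1.** Independently of the data, draw independent vectors $\boldsymbol\xi_1,\dots,\boldsymbol\xi_d$ with i.i.d. $N(0,1)$ coordinates. Set $G_j(\mathbf x)=\boldsymbol\phi(\mathbf x)^T\boldsymbol\xi_j$.

**Step 2.** Let $\mathcal C$ be the list of functions
$$
\frac kd+\frac{R\sqrt{\pi/2}}{d}\sum_{j=1}^d s_jG_j,
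\qquad k\in\{-d^2,\dots,d^2\},\quad s_1,\dots,s_d\in\{-1,1\}.
$$
It has $(2d^2+1)2^d\le6^d$ entries.

**Step 3.** Given $f=b+\gamma$ with $\|\gamma\|\le R$, let $\tilde f=\tilde b+\tilde\gamma$ be the entry with $s_j=\operatorname{sgn}(\boldsymbol\beta^T\boldsymbol\xi_j)$ and with $\tilde b=k/d$ nearest to $b$.

In infinite dimension, $\mathbf a^T\boldsymbol\xi_j$ denotes the sum of the series, taken to be zero if the series diverges. This is jointly measurable in $(\mathbf a,\boldsymbol\xi_j)$. For fixed square-summable vectors, these series converge almost surely and in $L_2$. Their sums are therefore jointly normal, with mean zero and covariances given by the inner products.

The following lemma bounds the cost of replacing $f$ by $\tilde f$. We write $E_\xi$ for expectation over Step 1 alone.

**Lemma 1**—For every $f=b+\gamma$ with $b\in\mathbb R$ and $\|\gamma\|\le R$, and every $\mathbf x\in\mathcal X$,
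$$
E_\xi\bigl|h\{f(\mathbf x)\}-h\{\tilde f(\mathbf x)\}\bigr|
\le\rho(\mathbf x):=\min\left\{1,\frac{1+3R\kappa(\mathbf x)}{\sqrt d}\right\}.
$$

Lemma 1 is proved in Appendix B.

### 2.3 Theoretical Results

We number the theorems as in Huang and Fong (2014). The first is elementary and is not needed for the second. The weighted classification error of the rule $I\{f(\mathbf X)>0\}$ is
$$
\theta_0(f)=E\bigl[W^+I\{f(\mathbf X)\le0\}+W^-I\{f(\mathbf X)>0\}\bigr].
$$
Huang and Fong use a version that counts a zero score as an error for both signs of $W$:
$$
\theta_{01}(f)=E\bigl[|W|\,I\{\operatorname{sgn}(W)f(\mathbf X)\le0\}\bigr]
=\theta_0(f)+E\bigl[W^-I\{f(\mathbf X)=0\}\bigr]. \tag{3}
$$

**Theorem 1**—If $f$ minimizes $\theta_h$ over all measurable functions, then it minimizes $\theta_0$. It also minimizes $\theta_{01}$ if and only if $P\{W<0,\,f(\mathbf X)=0\}=0$. This condition holds whenever $E(W\mid\mathbf X)\ne0$ almost surely.

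The qualification about zero scores is absent from the original statement, but it is necessary. If $W=\pm1$ with equal probability, independently of $\mathbf X$, then every $f$ minimizes $\theta_h$, while $\theta_{01}(0)=1$ and $\theta_{01}(1)=1/2$. Theorem 1 is proved in Appendix A.

For the main theorem, let $\bar{\mathcal F}$ be the closure of $\mathcal F$ under convergence in probability with respect to the law of $\mathbf X$. The conclusion is the same for any smaller closure, such as a uniform or $L_q$ closure.

**Theorem 2**—If $\lambda_n>0$, $\lambda_n\to0$ and $n\lambda_n\to\infty$, then
$$
\theta_h(\hat f_n)-\inf_{f\in\bar{\mathcal F}}\theta_h(f)\longrightarrow0
$$
in mean, and hence in probability.

With $b=0$, the infimum is over $\bar{\mathcal H}_K$, as in the original statement. With $b$ free, the theorem covers the unpenalized intercept that Huang and Fong fit, and the benchmark includes that intercept. Theorem 2 is proved in Appendix C. Appendix D extends it to estimated weights, approximate minimizers, and almost sure convergence.

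### 2.4 Alternative Proofs

Huang and Fong give their proof in a web supplement, which we have not consulted. We compare our argument with the general methods available for the problem.

The Rademacher argument introduces a second sample, symmetrizes, removes the loss by the contraction inequality, and bounds the resulting linear process. That last bound requires a moment of $\kappa(\mathbf X)$ and a bounded intercept. To reach Theorem 2, one must therefore also truncate the markers and clip the intercept. Our proof has no second sample, symmetrization, contraction inequality, or truncation of the markers. The intercept is part of the list, and dominated convergence handles an unbounded kernel.

The PAC-Bayesian argument also uses Gaussian randomization. It requires a change-of-measure inequality and the relative entropy of shifted Gaussian measures. Here a union bound takes their place.

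The compression argument of Grønlund et al. (2021, Section 2.1) uses a Johnson–Lindenstrauss tail bound, a second tail bound for randomized rounding, and a count of lattice points in a ball. Its complexity term has order $R^2(\log n)/n$, so a direct application would require $n\lambda_n/\log n\to\infty$. The sharper analysis of Larsen and Schalburg (2025) brings the contraction inequality back in. In our proof one second moment replaces both tail bounds, and the count is of sign vectors. No logarithm appears, because $\tilde f$ need not be accurate at all $n$ observations simultaneously.

## 3. Discussion

The proof gives a direct interpretation of the condition $n\lambda_n\to\infty$. At a fixed accuracy, the fitted marker combination can be described by a number of bits of order $1/\lambda_n$. The condition says that this number is negligible relative to the sample size.

The argument does not give the best rate. When $E\,K(\mathbf X,\mathbf X)<\infty$, it bounds the estimation error by order $(n\lambda_n)^{-1/4}$, whereas contraction gives order $(n\lambda_n)^{-1/2}$ for the model without an intercept. Also, like the original theorem, Theorem 2 concerns global minimization of (2). It does not cover an arbitrary local solution returned by a difference of convex functions algorithm.

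## References

- Arriaga RI, Vempala S. An algorithmic theory of learning: robust concepts and random projection. *Machine Learning*. 2006; 63:161–182.
- Bartlett PL, Mendelson S. Rademacher and Gaussian complexities: risk bounds and structural results. *Journal of Machine Learning Research*. 2002; 3:463–482.
- Daniely A, Granot E. Generalization bounds for neural networks via approximate description length. 2019. arXiv:1910.05697.
- Grønlund A, Kamma L, Larsen KG. Near-tight margin-based generalization bounds for support vector machines. 2020. arXiv:2006.02175.
- Grønlund A, Høgsgaard M, Kamma L, Larsen KG. Compression implies generalization. 2021. arXiv:2106.07989.
- Hoeffding W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*. 1963; 58:13–30.
- Huang Y, Fong Y. Identifying optimal biomarker combinations for treatment selection via a robust kernel method. *Biometrics*. 2014; 70:891–901.
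- Larsen KG, Schalburg N. Tight generalization bounds for large-margin halfspaces. 2025. arXiv:2502.13692.
- Ledoux M, Talagrand M. *Probability in Banach Spaces*. Springer; 1991.
- McAllester D, Keshet J. Generalization bounds and consistency for latent structural probit and ramp loss. *Advances in Neural Information Processing Systems*. 2011; 24:2205–2212.
- Plan Y, Vershynin R. Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. *IEEE Transactions on Information Theory*. 2013; 59:482–494.
- Zandieh A, Daliri M, Han I. QJL: 1-bit quantized JL transform for KV cache quantization with zero overhead. 2024. arXiv:2406.03482.
- Zhao Y, Zeng D, Rush AJ, Kosorok MR. Estimating individualized treatment rules using outcome weighted learning. *Journal of the American Statistical Association*. 2012; 107:1106–1118.
- Zhou X, Mayer-Hamblett N, Khan U, Kosorok MR. Residual weighted learning for estimating individualized treatment rules. *Journal of the American Statistical Association*. 2017; 112:169–187.

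## 4. Appendix

### A. Proof of Theorem 1

Let $m(\mathbf X)=E(W\mid\mathbf X)$. By (1) and the definition of $\theta_0$,
$$
\theta_h(f)=EW^-+E\{m\,h(f)\},\qquad \theta_0(f)=EW^-+E\{m\,I(f\le0)\}.
$$
Both are at least $\theta^*=EW^-+E\min(m,0)$, and both equal $\theta^*$ at the function $\operatorname{sgn}(m)$. That function never vanishes, so by (3) the minimum of $\theta_{01}$ is also $\theta^*$.

If $\theta_h(f)=\theta^*$, then almost surely $f\ge1/2$ where $m>0$ and $f\le-1/2$ where $m<0$. Hence $\theta_0(f)=\theta^*$, and almost surely $f$ vanishes only where $m$ does. The claims about $\theta_{01}$ now follow from (3). ∎

### B. Proof of Lemma 1

The variable $U=\boldsymbol\beta^T\boldsymbol\xi_1/R$ is standard normal, and its covariance with $G_1(\mathbf x)$ is $\gamma(\mathbf x)/R$. The residual $G_1(\mathbf x)-\gamma(\mathbf x)U/R$ is thus centered and independent of $U$. Since $s_1=\operatorname{sgn}(U)$,
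$$
E_\xi\{s_1G_1(\mathbf x)\}=\frac{\gamma(\mathbf x)}R\,E|U|=\frac{\gamma(\mathbf x)}{R\sqrt{\pi/2}}.
$$
So $\tilde\gamma(\mathbf x)$ is an average of $d$ i.i.d. variables with mean $\gamma(\mathbf x)$ and second moment $(\pi/2)R^2\kappa(\mathbf x)^2$. Bounding its mean absolute error by its standard deviation gives
$$
E_\xi|\tilde\gamma(\mathbf x)-\gamma(\mathbf x)|\le2R\kappa(\mathbf x)/\sqrt d. \tag{4}
$$

For the intercept, we claim that for every real $t$,
$$
|h(b+t)-h(\tilde b+t)|\le(1+|t|)/d. \tag{5}
$$
If $|b|\le d$, this follows from $|b-\tilde b|\le1/d$. If $|t|\ge d-1$, the right side is at least 1. In the remaining case $\tilde b=d\operatorname{sgn}(b)$, so $b+t$ and $\tilde b+t$ lie on the same flat part of $h$ and the left side is zero.

Apply (5) with $t=\gamma(\mathbf x)$, for which $|t|\le R\kappa(\mathbf x)$. Then use (4) and the Lipschitz property of $h$ to obtain
$$
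E_\xi\bigl|h\{f(\mathbf x)\}-h\{\tilde f(\mathbf x)\}\bigr|
\le\frac{1+R\kappa(\mathbf x)}d+\frac{2R\kappa(\mathbf x)}{\sqrt d}
\le\frac{1+3R\kappa(\mathbf x)}{\sqrt d}.
$$
The left side is also at most 1. ∎

### C. Proof of Theorem 2

We use Hoeffding's (1963) inequality: an average of $n$ i.i.d. variables in $[0,M]$ differs from its mean by more than $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2/M^2}$.

Take $R=\sqrt{M/\lambda_n}$ and $d=\lceil\sqrt{n/\lambda_n}\,\rceil$. The assumptions on $\lambda_n$ give
$$
d\to\infty,\qquad d/n\to0,\qquad R^2/d\to0. \tag{6}
$$
The criterion (2) is at most $M/2$ at $(b,\gamma)=(0,0)$, so $\|\hat\gamma_n\|\le R$.

Write $D(f)=|\theta_h(f)-\hat\theta_h(f)|$, which is at most $M$. Hold the data fixed, and let $f=b+\gamma$ with $\|\gamma\|\le R$. Since $\tilde f\in\mathcal C$,
$$
D(f)\le\max_{g\in\mathcal C}D(g)+|\theta_h(f)-\theta_h(\tilde f)|+|\hat\theta_h(f)-\hat\theta_h(\tilde f)|.
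$$
Taking $E_\xi$ and using (1) and Lemma 1, we get
$$
D(f)\le\Delta_n:=E_\xi\max_{g\in\mathcal C}D(g)+M\,E\rho(\mathbf X)+\frac Mn\sum_{i=1}^n\rho(\mathbf X_i). \tag{7}
$$
This holds for every data set and every such $f$, so it holds for $\hat f_n$.

The list $\mathcal C$ is independent of the data. Conditionally on the list, apply Hoeffding's inequality to each entry and take a union bound. By Fubini's theorem, for every $\varepsilon>0$,
$$
E\Delta_n\le\varepsilon+2M\,6^de^{-2n\varepsilon^2/M^2}+2M\,E\rho(\mathbf X).
$$
The second term tends to zero because $d/n\to0$. The third tends to zero by dominated convergence, since $\rho\le1$ and (6) gives $\rho\to0$ pointwise. Hence $E\Delta_n\to0$.

Now fix $f=b+\gamma\in\mathcal F$. For large $n$ we have $\|\gamma\|\le R$, so (7) and the definition of $\hat f_n$ give
$$
\theta_h(\hat f_n)\le\hat\theta_h(\hat f_n)+\Delta_n
\le\hat\theta_h(f)+\tfrac12\lambda_n\|\gamma\|^2+\Delta_n
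\le\theta_h(f)+\tfrac12\lambda_n\|\gamma\|^2+2\Delta_n. \tag{8}
$$
Thus $\limsup_nE\,\theta_h(\hat f_n)\le\inf_{\mathcal F}\theta_h$. As $\theta_h(\hat f_n)\ge\inf_{\mathcal F}\theta_h$, the difference tends to zero in mean. Finally, the loss is bounded and Lipschitz in the score, so $\theta_h$ is continuous under convergence in probability. Its infima over $\mathcal F$ and $\bar{\mathcal F}$ therefore agree. ∎

### D. Two Extensions

*Estimated weights and approximate minimizers.* Suppose (2) is computed with weights $\hat W_i$, and $\hat f_n$ comes within $\eta_n$ of the infimum. Assume that $\eta_n$ and $r_n=n^{-1}\sum_i|\hat W_i-W_i|$ tend to zero in probability. By (1), $L$ is 1-Lipschitz in $w$. Hence $\hat f_n$ is within $\tau_n=\eta_n+2r_n$ of the infimum of the criterion based on the $W_i$.

On the event $\tau_n\le M/2$, whose probability tends to one, we have $\|\hat\gamma_n\|^2\le2M/\lambda_n$. Appendix C with $R^2=2M/\lambda_n$ then gives (8) on this event, with an added term $\tau_n$. So Theorem 2 still holds in probability. For a bounded outcome and a randomization probability in $(0,1)$, this covers the case-only, control-only and case-control weights of Huang and Fong, which use the observed fraction of treated subjects.

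*Almost sure convergence.* Return to the setting of Theorem 2, and fix $\varepsilon>0$. The first term of $\Delta_n$ is at most $\varepsilon+Mq_n$, where $q_n=P_\xi\{\max_{g\in\mathcal C}D(g)>\varepsilon\}$. The bound $Eq_n\le2\cdot6^de^{-2n\varepsilon^2/M^2}$ is summable in $n$, so $q_n\to0$ almost surely.

By (6), $\rho\le\min\{1,\varepsilon(1+\kappa)\}$ for all large $n$. The strong law of large numbers then gives, almost surely,
$$
\limsup_n\Delta_n\le\varepsilon+2M\,E\min[1,\varepsilon\{1+\kappa(\mathbf X)\}].
$$
Letting $\varepsilon\downarrow0$ along a sequence shows that $\Delta_n\to0$ almost surely. Applying (8) to each member of a minimizing sequence in $\mathcal F$ shows that the convergence in Theorem 2 is almost sure. ∎
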